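# A sharp risk limit for sufficient dimension reduction with arbitrary predictors: Fourier trees and statistical queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inverse regression is fast, but its theory rests on linearity and coverage conditions. We study what can be achieved without them. Fix the joint law $Q$ of a $d$-dimensional index, with all moments finite, and a $q$-dimensional response. Let the $p$ predictors be otherwise arbitrary. We define a number $\Delta_2(Q)$ through the first two inverse moments. When $p/n\to0$, a polynomial-time tree built on Fourier transforms estimates the conditional characteristic function with squared error at most $\Delta_2(Q)+o(1)$, uniformly over designs. No statistical query algorithm with polynomially many queries has a smaller limiting worst-case risk, even at sample size $p^{3/2-\eta}$. In additive-noise models the limit changes at $q=d$. If $q>d$ and the characteristic function of the noise is nonzero on a dense set, it is zero for almost every linear perturbation of any locally Lipschitz link. If $q<d$ and the index has a continuous density, it is positive for almost every polynomial perturbation, of a specified degree, of any smooth link.

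*Key words and phrases:* Fourier transform; Linearity condition; Multivariate response; Statistical query; Sufficient dimension reduction.

## 1. Introduction

A regression with many predictors becomes manageable when the response depends on only a few linear combinations of them. Given a response $Y\in\mathbb R^q$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction (SDR) seeks $\beta\in\mathbb R^{p\times d}$ such that $Y\perp\!\!\!\perp X\mid\beta^TX$. We call $U=\beta^TX$ the index. The smallest such $\mathrm{Span}(\beta)$, when it exists, is the central subspace.

Sliced inverse regression (SIR; Li 1991) and sliced average variance estimation (SAVE; Cook and Weisberg 1991) use the first two moments of $X$ given $Y$. For multivariate responses, Zhu, Zhu, and Wen (2010) replaced slices by the Fourier vectors
$$\xi(\omega)=\mathrm{Cov}(X)^{-1}\mathrm{Cov}(X,e^{i\omega^TY}).$$
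Weng and Yin (2022) combined these vectors through the minimum discrepancy principle of Cook and Ni (2005). Inverse moments are cheap to compute, and SIR can be consistent whenever $p/n\to0$ (Lin, Zhao, and Liu 2018). These guarantees need the linearity condition, that $E(X\mid U)$ is affine, and the coverage condition, that the inverse moments miss no direction. Methods that avoid linearity, such as those of Xia (2007) and Ma and Zhu (2013), smooth in $p$ dimensions or solve nonconvex problems.

Which regressions, then, can be learned quickly when $p/n\to0$ and the design is unrestricted? For normal predictors, computational limits are described by the generative exponent and its multi-index versions (Damian et al. 2024; Damian, Lee, and Bruna 2025; Diakonikolas et al. 2025). Latourelle-Vigeant and Misiakiewicz (2026) treat spherical predictors, and Diakonikolas, Kane, and Ma (2026) use moment-based trees for log-concave ones. Without a shape condition on the design, there are positive results for monotone single-index models (Kalai 2004; Kalai and Sastry 2009; Gollakota et al. 2023).

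This paper makes three contributions. First, for every fixed law $Q$ of $(U,Y)$ whose index has all moments finite, we prove a polynomial-time upper bound and a statistical query lower bound on the worst-case risk. The two bounds are the same number, $\Delta_2(Q)$. Second, we determine when this number vanishes in two standard models. With additive noise, under the conditions of Theorem 3, one more response than indices generically makes linearity and coverage unnecessary, while fewer responses than indices generically leave a positive error. Third, in the favorable case we recover $\mathrm{Span}(\beta)$ for known $d$ and sub-Gaussian designs satisfying an identifiability condition.

Several tools are borrowed. Trees with dimension reduction splits appear in Li, Lue, and Chen (2000) and Loyal et al. (2022). The potential argument comes from boosting (Kearns and Mansour 1999; Kalai 2004), and rounding by four-wise independent signs from Alon and Naor (2006). The lower bound uses the hidden-subspace construction of Diakonikolas, Kane, and Stewart (2017). What is new is the quantity $\Delta_2$, the proof that both bounds meet there, and its evaluation.

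Section 2 gives the estimator and the matching bounds. Section 3 studies the number of responses, Section 4 the central subspace, and Section 5 the limitations. Proofs are collected in the Supplementary Material that follows.

## 2. Optimal Estimator with a Fourier Tree

### 2.1 Designs and Risk

Fix a law $Q$ of $(U,Y)$ on $\mathbb R^d\times\mathbb R^q$, unknown to the statistician. Let $\mathcal D_p(Q)$ consist of all laws of $(X,Y)$, with $X\in\mathbb R^p$, for which some $\beta$ satisfies
$$(\beta^TX,Y)\sim Q,\qquad Y\perp\!\!\!\perp X\mid\beta^TX .$$
We call its members designs. The predictors may be discrete or collinear, and may have no moments outside the index.

Fix a nondegenerate normal law $\lambda$ on $\mathbb R^q$. Regard the complex space $L^2(\lambda)$ as a real Hilbert space with norm $\|\cdot\|$. Let $e(y)$ be the unit vector $\omega\mapsto e^{i\omega^Ty}$, and let $\mu(u)=E\{e(Y)\mid U=u\}$. Then $\mu(U)$ is the conditional characteristic function of $Y$ given $X$. An estimate $\hat\mu:\mathbb R^p\to L^2(\lambda)$ has risk
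$$R(\hat\mu)=E\|\hat\mu(X)-\mu(U)\|^2,$$
where the expectation is over a new observation.

### 2.2 The Blind Variance

**Definition 1.** Suppose $E|U|^k<\infty$. A random element $Z$ of a Polish space, jointly distributed with $(U,Y)\sim Q$, is *$k$-blind* if $Z\perp\!\!\!\perp Y\mid U$ and
$$E(U^\alpha\mid Y,Z)=E(U^\alpha\mid Z)$$
for every monomial $U^\alpha$ of degree at most $k$. The *blind variance* of order $k$ is
$$\Delta_k(Q)=\sup_{Z\ k\text{-blind}}V(Z),\qquad V(Z)=E\|\mu(U)-E\{\mu(U)\mid Z\}\|^2 .$$

The choice $Z=U$ is always allowed, and $0\le\Delta_2\le\Delta_1\le1$. A 2-blind $Z$ divides the population, possibly at random, into strata within which the population versions of SIR and SAVE detect nothing about the index. Thus $\Delta_2$ is the most signal that can remain inside such strata. The normal theory cited above conditions on linear projections of $U$. Arbitrary designs require arbitrary stratifications.

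### 2.3 Fourier Trees

Fix a dense sequence $\omega_1,\omega_2,\ldots$ in $\mathbb R^q$; independent draws from $\lambda$ are almost surely dense. Put $h_{2j-1}(y)=\cos(\omega_j^Ty)$ and $h_{2j}(y)=\sin(\omega_j^Ty)$. Given $n$ independent observations, grow a tree from the cell $\mathbb R^p$ to depth
$$L=\lfloor\tfrac14\log_2(n/p)\rfloor .$$
In a cell $C$, write $E_C$ for the sample average and $\rho_j=h_j(Y)-E_Ch_j(Y)$. For each $j\le L$, form candidate affine functions as follows.

1. *Order one.* The candidate is the least squares fit of $\rho_j$ on $X$ in $C$. Its slope is the real or imaginary part of a sample Fourier vector $\hat\xi(\omega)$, computed with a generalized inverse if necessary.

2. *Order two.* Put $\tilde x=(1,x^T)^T$. For each sign, solve
$$\max\big\{\pm E_C(\rho_j\tilde X^TA\tilde X):\ A\succeq0,\ E_C(\tilde X^TA\tilde X)^2\le1\big\}.\tag{2.1}$$
The candidates are $l_\sigma(x)=\sigma^TA^{1/2}\tilde x$. Here $\sigma$ ranges over a sample space of $O(p^2)$ sign vectors with uniform, four-wise independent coordinates (Alon, Babai, and Itai 1986).

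Choose $j$, a candidate $l$ for $j$, and a threshold $t$ to maximize
$$j^{-1}\big|E_C[\rho_j1\{l(X)>t\}]\big| .$$
Split $C$ by $\{l>t\}$, unless the maximum is zero. The *Fourier tree estimator of order $k$*, denoted $\hat\mu_k$, equals $E_Ce(Y)$ on each leaf $C$.

After whitening $\tilde X$ on the span of its sample values, (2.1) is a semidefinite program with $\mathrm{tr}\,A\le1$. It suffices to solve it to additive accuracy $1/n$. Both trees therefore use a number of arithmetic operations polynomial in $n$ and $p$. Neither needs $d$ or $Q$.

### 2.4 Properties of the Fourier Tree

**Theorem 1.** *Let $k\in\{1,2\}$, $E|U|^{2k}<\infty$, and $p/n\to0$. Then the following results hold.*

1. $\displaystyle\limsup_{n\to\infty}\ \sup_{\mathcal D_p(Q)}E\,R(\hat\mu_k)\le\Delta_k(Q).$
2. *If every affine function is admitted as a candidate, the worst-case expected risk tends to zero.*

Part 2 requires exhaustive search. It shows that any obstacle to consistency is computational.

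For the converse we use the statistical query model of Feldman et al. (2017). An algorithm adaptively submits measurable functions $\phi(x,y)\in[0,1]$. At sample size $n$, an answer is *valid* if it differs from $a=E\phi(X,Y)$ by at most
$$\max\big[1/n,\ \{a(1-a)/n\}^{1/2}\big].$$
A *polynomial query algorithm* $\mathcal A$ makes $p^{O(1)}$ queries and returns an estimate $\hat\mu$. It may randomize, know $Q$, and compute without limit. Let $\mathcal R_{p,n}(\mathcal A)$ be the supremum of its expected risk over $\mathcal D_p(Q)$ and over valid ways of answering.

**Theorem 2.** *Assume that all moments of $U$ are finite. Fix $\eta>0$ and let $n\le p^{3/2-\eta}$. Every polynomial query algorithm satisfies*
$$\liminf_{p\to\infty}\mathcal R_{p,n}(\mathcal A)\ge\Delta_2(Q).$$

The two bounds agree throughout the range $p\ll n\le p^{3/2-\eta}$. No smoothness, monotonicity, or coverage condition is imposed on $Q$.

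For binary single-index models the criterion has an elementary form.

**Corollary 1.** *Let $d=1$ and $Y\in\{0,1\}$. Suppose that $U$ has all moments finite and takes values in an open interval, on which its density is positive and continuous. Suppose also that $f(u)=P(Y=1\mid U=u)$ is continuous there. Then $\Delta_2(Q)=0$ if and only if, for every $c$, the function $f-c$ changes sign at most twice.*

Monotone and unimodal links are thus learned under every design. If a link crosses some level three times, no polynomial query algorithm is uniformly consistent at sample size $p^{3/2-\eta}$.

## 3. The Number of Responses

A multivariate response is usually regarded as a difficulty for inverse regression. The next theorem shows that it can replace the conditions on the predictors.

**Theorem 3.** *Let $Y=f(U)+\varepsilon$, where $\varepsilon\perp\!\!\!\perp U$ and all moments of $U$ are finite. In parts 2 and 3, assume also that $U$ has a density that is positive and continuous on a nonempty open set $O$.*

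1. *Let $q>d$, and let the characteristic function of $\varepsilon$ be nonzero on a dense set. For every locally Lipschitz $f_0$ and Lebesgue almost every $A\in\mathbb R^{q\times d}$, the link $f(u)=f_0(u)+Au$ has $\Delta_1(Q)=0$. Moreover, $U$ is almost surely a measurable function of $\mu(U)$.*

2. *Let $q<d$. For every infinitely differentiable $f_0$ and Lebesgue almost every polynomial map $g:\mathbb R^d\to\mathbb R^q$ of degree at most $2\cdot3^{d-1}$, the link $f=f_0+g$ has $\Delta_2(Q)>0$.*

3. *Let $q\le d$ and $s<\infty$. There is a nonempty set of links, open for $C^1$ convergence on compact sets, with the following property. For each link in the set and $n\le p^s$, every polynomial query algorithm has $\liminf_p\mathcal R_{p,n}(\mathcal A)>0$.*

Part 1 allows normal, uniform, Cauchy, or zero noise. It says that the first-order Fourier vectors, applied recursively, are consistent under every design. Part 2 includes scalar responses with $d\ge2$, whether or not coverage holds. Part 3 shows that the transition is abrupt. At $q=d+1$, the condition $p/n\to0$ suffices for almost every link, whereas at $q=d$ each fixed power of $p$ is insufficient for polynomial query algorithms on an open set of links.

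## 4. Estimating the Central Subspace

To estimate $\mathrm{Span}(\beta)$ in Euclidean distance, we need a scale for $X$. We must also exclude other linear combinations that nearly duplicate a function of the index. Let $p>d$, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm.

**Condition C($\kappa$).** The singular values of $\beta$ lie in $[\kappa,1/\kappa]$. For all $v$, $\|v^TX\|_{\psi_2}\le|v|/\kappa$. For all $v\perp\mathrm{Span}(\beta)$, $E\,\mathrm{Var}(v^TX\mid U)\ge\kappa|v|^2$.

We apply inverse regression again, with the fitted value $\hat\mu_k(X)$ as the response. As in Lanteri, Maggioni, and Vigogna (2022), we seek directions of small conditional variance. Take a second sample of size $n$, with predictor matrix $\mathbb X$, and put
$$K_{ij}=\exp\{-\|\hat\mu_k(x_i)-\hat\mu_k(x_j)\|^2/2\},\qquad \Gamma_t=n^{-1}\mathbb X^T(I+tK/n)^{-1}\mathbb X .$$
Let $\hat t$ be the largest $t\in\{1,\ldots,n\}$ for which the $(d+1)$th smallest eigenvalue of $\Gamma_t$ is at least $\kappa/2$, with $\hat t=1$ if there is none. Let $\hat\beta$ contain orthonormal eigenvectors for the $d$ smallest eigenvalues of $\Gamma_{\hat t}$. This step uses $d$ and $\kappa$. Write $\Pi_\beta$ for the orthogonal projection onto $\mathrm{Span}(\beta)$.

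**Theorem 4.**

1. *Suppose that $\Delta_k(Q)=0$ for some $k\in\{1,2\}$ and that $U$ is a measurable function of $\mu(U)$, as in Theorem 3(1). If $p/n\to0$, then $\|\Pi_{\hat\beta}-\Pi_\beta\|_F\to0$ in probability, uniformly over designs satisfying C($\kappa$).*

2. *Take a link from Theorem 3(2) with $n\le p^{3/2-\eta}$, or from Theorem 3(3) with $n\le p^s$. Suppose that $U$ is sub-Gaussian. For some $\kappa>0$, no polynomial query algorithm estimates either $\mu(U)$ or $\mathrm{Span}(\beta)$ consistently, uniformly over designs satisfying C($\kappa$).*

In part 1, $\mathrm{Span}(\beta)$ is exactly the set of $v$ for which $v^TX$ is a function of the conditional law of $Y$ given $X$. If $X$ has a density, it is the central subspace. Indeed, any sufficient linear reduction determines $\mu(U)$, hence $U$, and so its span contains $\mathrm{Span}(\beta)$.

## 5. Discussion

Recursive use of two inverse moments attains the best worst-case risk available to polynomial query algorithms below sample size $p^{3/2-\eta}$. In additive-noise models, whether this risk generically vanishes depends on the comparison of $q$ with $d$.

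The results have several limits. The law $Q$ is fixed and no convergence rate is asserted. The upper bound concerns an ordinary algorithm with access to the sample, while the lower bound concerns the query model. That model excludes some procedures, notably lattice methods for exactly discrete structure (Zadik et al. 2022). The least favorable designs let the spread of the predictors change sharply between strata, so smaller design classes may have smaller limits.

Finally, we do not determine the limit beyond $n=p^{3/2}$. The lower bound works because any mean and covariance are those of a normal law, which has no analogue for higher moments.

## Supplementary Material

Throughout, $\pi$ is the law of $U$ and $P_n$ is the empirical measure. The constant $c_0$ may change between occurrences and does not depend on $n$ or $p$.

### S1. Proof of Theorem 1

Let $b_j(C)$ be the maximum of $|E_C[\rho_j1\{l>t\}]|$ over thresholds $t$ and candidates $l$ for $j$.

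**Lemma 1.** *In the tree of order $k$, every affine function $l$ satisfies*
$$|E_C(\rho_jl^k)|\le7\,b_j(C)^{1/2}(E_Cl^{2k})^{1/2}.$$

*Proof.* Write $b=b_j(C)$. We use $E_C\rho_j=0$, $|\rho_j|\le2$, and $\int_0^\infty\min(a,a'/t^2)\,dt=2\sqrt{aa'}$.

For $k=1$, the maximum of $|E_C(\rho_jl)|$ subject to $E_Cl^2\le1$, if positive, is attained by the normalized least squares fit. For this $l$, Chebyshev's inequality gives
$$|E_C(\rho_jl)|\le\int_{\mathbb R}\big|E_C[\rho_j1\{l>t\}]\big|\,dt\le\int_{\mathbb R}\min(b,2/t^2)\,dt=4\sqrt{2b}.\tag{S1}$$

For $k=2$, every $l^2$ with $E_Cl^4\le1$ is feasible in (2.1), so it suffices to bound the optimum. Let $g=\tilde x^TA\tilde x$ be a solution. Four-wise independence gives $E_\sigma l_\sigma^2=g$ and $E_\sigma l_\sigma^4\le3g^2$. The set $\{l_\sigma^2>t\}$ is a disjoint union of two threshold sets. Hence
$$|E_C(\rho_jg)|\le\int_0^\infty E_\sigma\big|E_C[\rho_j1\{l_\sigma^2>t\}]\big|\,dt\le\int_0^\infty\min(2b,6/t^2)\,dt=2\sqrt{12b}.\qquad\square$$

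Solving (2.1) to accuracy $1/n$ adds $n^{-1}(E_Cl^4)^{1/2}$ to the bound, which does not affect what follows.

**Lemma 2.** *For every $\epsilon>0$ there is a $J$ with the following property. If $Z$ is finite-valued, $Z\perp\!\!\!\perp Y\mid U$, and*
$$E\big|\mathrm{Cov}\{U^\alpha,h_j(Y)\mid Z\}\big|\le1/J\quad\text{for all }|\alpha|\le k,\ j\le J,$$
*then $V(Z)\le\Delta_k(Q)+\epsilon$.*

*Proof.* Otherwise, for some $\epsilon$ there is a counterexample $Z_J$ for each $J$. Put $\mu_j(u)=E\{h_j(Y)\mid U=u\}$. Let $\psi_1,\psi_2,\ldots$ list the functions $u^\alpha$, $\mu_j(u)$, $u^\alpha\mu_j(u)$, and the coordinates of $\mu(u)$ in an orthonormal basis. Define
$$\zeta_J=\big(E\{\psi_i(U)\mid Z_J\}\big)_{i\ge1}\in\mathbb R^{\mathbb N}.$$
Each coordinate is uniformly integrable in $J$. Along a subsequence, $(U,\zeta_J)$ therefore converges in law to some $(U,Z)$.

For bounded continuous $g$ we have $E[\{\psi_i(U)-\zeta_{J,i}\}g(\zeta_J)]=0$. This identity passes to the limit. For the second term, use uniform integrability. For the first, approximate $\psi_i$ in $L^1(\pi)$ by bounded continuous functions, noting that the law of $U$ is fixed. Thus the $i$th coordinate of $Z$ is $E\{\psi_i(U)\mid Z\}$.

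Draw $Y$ from $Q(\cdot\mid U)$, conditionally independently of $Z$. Each conditional covariance in the statement is the same continuous function of three coordinates of $\zeta_J$, or of $Z$. By the portmanteau theorem, $\mathrm{Cov}\{U^\alpha,h_j(Y)\mid Z\}=0$ for all $\alpha$ and $j$. For almost every $z$, the finite signed measure
$$E\big[\{U^\alpha-E(U^\alpha\mid Z)\}1\{Y\in\cdot\}\mid Z=z\big]$$
thus has a Fourier transform vanishing on a dense set, and is zero. So $Z$ is $k$-blind.

Finally, $\|E\{\mu(U)\mid Z\}\|^2$ is a sum of squared coordinates of $Z$, which is a nonnegative lower semicontinuous function. The portmanteau theorem gives $V(Z)\ge\limsup V(Z_J)\ge\Delta_k+\epsilon$ along the subsequence, a contradiction. $\square$

To prove the theorem, take any sequence of designs with $p/n\to0$. Let $\mathcal C_\ell$ be the partition at depth $\ell$.

*Step 1: some level has small sample covariances.* The potential
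$$\Phi_\ell=\sum_{j\le L}j^{-2}\sum_{C\in\mathcal C_\ell}P_n(C)E_C\rho_j^2$$
lies in $[0,2]$. Splitting $C$ by $H$ lowers the average within-cell variance of $h_j$ by
$$\frac{\{E_C(\rho_j1_H)\}^2}{E_C1_H\,(1-E_C1_H)}\ge4\{E_C(\rho_j1_H)\}^2 .$$
Hence $\Phi_\ell-\Phi_{\ell+1}\ge4\sum_{C\in\mathcal C_\ell}P_n(C)\max_j\{b_j(C)/j\}^2$. Some $\ell<L$ therefore satisfies $\sum_{C\in\mathcal C_\ell}P_n(C)b_j(C)^2\le j^2/L$ for all $j\le L$. At this level, Lemma 1 and the Cauchy–Schwarz inequality give
$$\sum_{C\in\mathcal C_\ell}P_n(C)|E_C(\rho_jl^k)|\le7(j^2/L)^{1/4}(P_nl^{2k})^{1/2}.$$
Each $U^\alpha$ with $|\alpha|\le k$ is a fixed linear combination of $k$th powers of affine functions of $U$. These functions are affine in $X$. Since $L\to\infty$, for fixed $j$ and $\alpha$,
$$\sum_{C\in\mathcal C_\ell}P_n(C)|E_C(\rho_jU^\alpha)|=o_P(1).\tag{S2}$$

*Step 2: passage to the population.* Every cell is an intersection of at most $L$ half-spaces. By Sauer's lemma, such sets cut out at most $\{en/(p+1)\}^{(p+1)L}$ subsets of the sample. Symmetrization and the maximal inequality for Rademacher sums give, for square-integrable $F(U,Y)$,
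$$E\sup_C|(P_n-P)(1_CF)|^2\le c_0\,EF^2\,\frac{pL\log(n/p)}{n}.$$
Integrating over $\omega$ extends this to $F=e(Y)$. There are at most $2^L\le(n/p)^{1/4}$ cells at each level. Thus, uniformly over levels,
$$\sum_C\|(P_n-P)(1_CF)\|=o_P(1).\tag{S3}$$
If $\|F\|\le1$, then $P(C)\|E_CF-E(F\mid C)\|\le\|(P_n-P)(1_CF)\|+|(P_n-P)1_C|$. Consequently,
$$\sum_CP(C)\|E_CF-E(F\mid C)\|^2=o_P(1).\tag{S4}$$

Now write
$$P(C)\,\mathrm{Cov}(U^\alpha,h_j\mid C)=P\{1_CU^\alpha(h_j-E_Ch_j)\}+P(1_CU^\alpha)\{E_Ch_j-E(h_j\mid C)\},$$
and sum absolute values over $\mathcal C_\ell$. The first terms contribute $o_P(1)$ by (S2) and (S3). The second terms do so by (S4) and the Cauchy–Schwarz inequality.

*Step 3: conclusion.* Condition on the sample, and let $Z$ be the cell of $\mathcal C_\ell$ containing a new $X$. Then $Z\perp\!\!\!\perp Y\mid U$. By Lemma 2, $V(Z)\le\Delta_k+\epsilon$ with probability tending to one. The leaves refine $\mathcal C_\ell$, so
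$$R(\hat\mu_k)\le V(Z)+\sum_{C\in\mathcal C_L}P(C)\|E_Ce(Y)-E\{e(Y)\mid C\}\|^2 .$$
Part 1 follows from (S4) and $R\le4$.

For part 2, the integral bound in (S1) holds for every affine $l$ with $E_Cl^2\le1$. After rescaling,
$$|E_C\{\rho_jg(l)\}|\le7b_j(C)^{1/2}(E_Cl^2)^{1/2}$$
for every affine $l$ and every 1-Lipschitz $g$. Repeat the proof, including Lemma 2, with the countable family $\cos(t^TU),\sin(t^TU)$, $t\in\mathbb Q^d$, in place of the monomials; at stage $J$ use its first $J$ members. The limiting $Z$ now satisfies $U\perp\!\!\!\perp Y\mid Z$. Then $\mu(U)=E\{e(Y)\mid U,Z\}=E\{e(Y)\mid Z\}$, so $V(Z)=0$. $\square$

### S2. Proof of Theorem 2

Diakonikolas et al. (2024) proved hidden-subspace bounds from moment matching alone. We need a version with a side variable and variance-dependent tolerance, and give a direct proof.

**Lemma 3.** *Let $(W,T)$ be a random pair, where $W\in\mathbb R^d$ has all moments finite. Suppose that the conditional moments of $W$ given $T$ agree with those of $N(0,I_d)$ up to order $k$. Let $G_0\sim N(0,I_N)$ be independent of the pair. For $\Theta\in\mathbb R^{N\times d}$ with orthonormal columns, put*
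$$G=\Theta W+(I-\Theta\Theta^T)G_0 .$$
*Let $P_\Theta$ and $P_0$ be the laws of $(G,T)$ and $(G_0,T)$. Suppose that $\Theta$ is uniform and $n=O(N^{(k+1)/2-\eta})$ for some $\eta>0$. Uniformly over queries $\phi$, the probability that $P_0\phi$ is invalid under $P_\Theta$ decreases faster than every power of $N$.*

*Proof.* Replacing $\phi$ by $1-\phi$ if necessary, assume $a=P_0\phi\le1/2$. Fix an even $m\ge2$, and put $r=(k+1)m/2$ and $\delta=N^{-(k+1)/2}$. We show that, for large $N$,
$$E(P_\Theta\phi-a)^m\le c_0\{\delta(a+\delta)\}^{m/2}.\tag{S5}$$

Let $t=(t_1,\ldots,t_m)$. For an $m\times m$ matrix $S\succeq0$, let $\Psi_t(S)$ be the mean of $\prod_i\phi(g_i,t_i)$ over a uniformly rotated configuration $g_1,\ldots,g_m\in\mathbb R^N$ with Gram matrix $S$. Set $\Psi_t=0$ at other symmetric matrices. Define $F_t(S)=E\Psi_t(M+S)$, where $M$ is standard Wishart with $N-d$ degrees of freedom.

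Given $w_1,\ldots,w_m$, the corresponding vectors $G_1,\ldots,G_m$, with a common uniform $\Theta$, have a rotation-invariant joint law. Their Gram matrix is distributed as $M+S(w)$, where $S(w)=(w_i^Tw_j)$. Also, $P_0$ is obtained from $P_\Theta$ by replacing $W$ with an independent standard normal vector. Therefore
$$E(P_\Theta\phi-a)^m=E_t\int F_t\{S(w)\}\prod_{i=1}^m\nu_{t_i}(dw_i),\tag{S6}$$
where the $t_i$ are independent copies of $T$ and $\nu_{t_i}=\mathcal L(W\mid T=t_i)-N(0,I_d)$.

For large $v$, the Wishart density with $v$ degrees of freedom, extended by zero, is continuously differentiable. Its score is $\frac12M^{-1}\{(v-m-1)I-M\}$. Every fixed $L^\gamma$ norm of this score is $O(v^{-1/2})$, because $M-vI$ has norms $O(v^{1/2})$ and the diagonal entries of $M^{-1}$ are distributed as $1/\chi^2_{v-m+1}$.

For $j\le r$, write $M$ as a sum of $j$ independent Wishart matrices with nearly equal degrees of freedom, and place one derivative on each density. Since $0\le\Psi_t\le1$, Hölder's inequality gives, for each fixed $\gamma>1$,
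$$\|D^jF_t(S)\|\le c_0N^{-j/2}F_t(S)^{1-1/\gamma}.\tag{S7}$$

With $j=1$ and $\gamma=2r$, this shows that $F_t^{1/(2r)}$ is Lipschitz with constant $c_0N^{-1/2}$. As $N^{-r}=\delta^m$,
$$F_t(S)\le c_0\{F_t(S')+\delta^m\|S-S'\|^{2r}\}.$$
Average over $S'=S(w')$ with independent standard normal $w_i'$. The mean of $F_t(S')$ is $a_t=\prod_iE\phi(G_0,t_i)$, and $E_ta_t=a^m$. Hence
$$F_t(S)\le c_0(a_t+\delta^m)(1+\|S\|)^{2r}.\tag{S8}$$

Expand $F_t$ about zero through order $r-1$. The resulting polynomial in $w$ has degree at most $2r-2<(k+1)m$. Each of its monomials has degree at most $k$ in some $w_i$, so it contributes zero to (S6). By (S7) with $\gamma=2$ and (S8), the remainder is at most
$$c_0\,\delta^{m/2}(a_t+\delta^m)^{1/2}\{1+\|S(w)\|\}^{2r}.$$
Integrate against $\prod_i|\nu_{t_i}|$ and apply the Cauchy–Schwarz inequality in $t$. Since $W$ has all moments, (S5) follows.

By Markov's inequality, outside an event of probability $c_0N^{-m\eta/4}$,
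$$|P_\Theta\phi-a|\le N^{\eta/4}\{\delta(a+\delta)\}^{1/2}=o(1)\{(a/n)^{1/2}+1/n\}.$$
If $a\le1/n$, this is eventually at most $1/n$. Otherwise $P_\Theta\phi\in[a/2,3/4]$ eventually, and the tolerance is at least $\{a/(8n)\}^{1/2}$. The answer is valid in both cases, and $m$ was arbitrary. $\square$

*Construction of the design.* Fix a 2-blind $Z$. Put $c(Z)=E(U\mid Z)$ and $B(Z)=\mathrm{Cov}(U\mid Z)^{1/2}$. Define
$$W=B(Z)^+\{U-c(Z)\}+\{I-B(Z)^+B(Z)\}W_0,$$
where $B^+$ is the Moore–Penrose inverse and $W_0\sim N(0,I_d)$ is independent of everything else. Then $U=c(Z)+B(Z)W$. Given $T=(Y,Z)$, the vector $W$ has mean zero and identity covariance.

We may assume that $W$ has all moments. Each $E(|W|^j\mid Z)$ is finite almost surely. So there are constants $M_j$ for which the event $\Omega=\{E(|W|^j\mid Z)\le M_j\text{ for all }j\}$ has probability at least $1-\epsilon$. Replace $Z$ by $(Z,U1_{\Omega^c})$. This is still 2-blind, lowers $V$ by at most $\epsilon$, and gives $W=W_0$ outside $\Omega$.

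Let $N=\lfloor(p-d)/d^2\rfloor$, take $G$ as in Lemma 3, and set
$$X=\big(c(Z),\ \{B_{ab}(Z)G\}_{a,b\le d},\ 0,\ldots,0\big)\in\mathbb R^p .$$
If $\theta_b$ is the $b$th column of $\Theta$, then $U_a=c_a(Z)+\sum_b\theta_b^T\{B_{ab}(Z)G\}$. Thus $U$ is linear in $X$. Since $X$ is a function of $(U,Z,W_0,G_0)$, we have $Y\perp\!\!\!\perp X\mid U$. Each $\Theta$ therefore gives a design in $\mathcal D_p(Q)$. The map from $(G,T)$ to $(X,Y)$ does not involve $\Theta$, so Lemma 3 applies with $k=2$.

*The risk.* We may take $\eta<1$ and $n=\lfloor p^{3/2-\eta}\rfloor$, since valid answers remain valid for smaller $n$. Answer each query by $P_0\phi$ if this is valid, and by $P_\Theta\phi$ otherwise.

Fix the algorithm's random seed and run it with the answers $P_0\phi$. The resulting queries and output $\hat\mu$ do not depend on $\Theta$. Projection onto the unit ball cannot increase the risk, so assume $\|\hat\mu\|\le1$. Add the query $\phi^*=\|\hat\mu(x)-e(y)\|^2/4$. By Lemma 3 and a union bound, with probability $1-o(1)$ the actual output is $\hat\mu$ and $P_\Theta\phi^*=P_0\phi^*+o(1)$.

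Put $v_0=E\|e(Y)-\mu(U)\|^2$. Then $4P_\Theta\phi^*=v_0+R(\hat\mu)$. Under $P_0$, $X$ and $Y$ are independent given $Z$, so
$$4P_0\phi^*\ge E\|e(Y)-E\{e(Y)\mid Z\}\|^2=v_0+V(Z).$$
Averaging over the seed and $\Theta$ gives $\liminf\mathcal R_{p,n}(\mathcal A)\ge V(Z)$. Let $\epsilon\to0$ and take the supremum over $Z$. $\square$

### S3. Proof of Corollary 1

We first record a construction. Suppose that a compactly supported law $\pi_1$ satisfies $\pi_1\le c_0\pi$. Suppose also that, when $U\sim\pi_1$ and $Y\sim Q(\cdot\mid U)$, the variable $\mu(U)$ is nonconstant and the moments of $U$ given $Y$ up to order $k$ are constant. For small $\alpha_0>0$, draw an indicator $D$ with
$$P(D=1\mid U,Y)=\alpha_0\frac{d\pi_1}{d\pi}(U)\le\frac12,\qquad\text{and put }Z=\big(D,(1-D)U\big).\tag{S9}$$
Given $D=1$ the index has law $\pi_1$, and given $D=0$ it is determined by $Z$. So $Z$ is $k$-blind and $V(Z)>0$.

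In the binary model, $\mu(u)=e(0)+f(u)\{e(1)-e(0)\}$. Suppose first that every $f-c$ has at most two sign changes. Condition on a 2-blind $Z$, and let $c=E\{f(U)\mid Z\}$. By continuity, there is a polynomial $g$ of degree at most two such that $(f-c)g\ge0$ and $g$ vanishes only at zeros of $f-c$. Blindness gives $E[\{f(U)-c\}g(U)\mid Z]=0$. Hence $f(U)=c$ almost surely given $Z$, and $V(Z)=0$.

Conversely, suppose that $f-c$ alternates strictly in sign at $u_1<\cdots<u_4$. The numbers $a_i=\prod_{j\ne i}(u_i-u_j)^{-1}$ also alternate in sign. They satisfy $\sum_ia_ig(u_i+t)=0$ for all $t$ and every polynomial $g$ of degree at most two. For small $\delta$, let $\pi_1$ have density proportional to
$$\sum_i|a_i|\,1\{|u-u_i|<\delta\}\big/|f(u)-c| .$$
Then $\int(f-c)g\,d\pi_1=0$ for all such $g$, including $g=1$. Under $\pi_1$, the binary variable $Y$ is therefore uncorrelated with $U$ and $U^2$, while $f(U)$ is nonconstant. Now apply (S9). $\square$

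### S4. Proof of Theorem 3

Let $\varphi_\varepsilon$ be the characteristic function of $\varepsilon$. Then $\mu(u)(\omega)=\varphi_\varepsilon(\omega)e^{i\omega^Tf(u)}$. Since $\varphi_\varepsilon\ne0$ near the origin, $\mu(u)$ determines $f(u)$.

*Part 1.* Almost sure injectivity is a known form of embedding theorem (Barański, Gutman, and Śpiewak 2020); we include the short argument. Fix $u$. If $f(u')=f(u)$ and $u'_a\ne u_a$, then
$$A(u'-u)=f_0(u)-f_0(u')$$
expresses column $a$ of $A$ as a locally Lipschitz function of $u'$ and the other columns. These are $d+q(d-1)<qd$ variables, so such matrices form a null set. The set of pairs $(u,A)$ admitting such a $u'$ is $\sigma$-compact, so Fubini's theorem applies. For almost every $A$, the maps $f$ and $\mu$ are injective on a Borel set of $\pi$-measure one. Injective Borel maps have Borel inverses on their images, so $U$ is a measurable function of $f(U)$ and of $\mu(U)$.

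Let $Z$ be 1-blind. Then $\varepsilon\perp\!\!\!\perp(U,Z)$, and
$$0=E[\{U-E(U\mid Z)\}e^{i\omega^TY}\mid Z]=\varphi_\varepsilon(\omega)\,E[\{U-E(U\mid Z)\}e^{i\omega^Tf(U)}\mid Z].$$
The last factor is continuous in $\omega$ and vanishes on a dense set. Fourier uniqueness gives $E(U\mid Z)=E\{U\mid f(U),Z\}=U$. Hence $V(Z)=0$.

For the other parts, let $\chi(u)$ be the vector of all monomials of degree at most $k$, including $1$.

**Lemma 4.** *Let $q\le d$ and $f\in C^1$. Suppose that $u_1,\ldots,u_M\in O$ have a common image $y_0$, that each derivative $f'(u_i)$ has rank $q$, and that the vectors $\chi(u_i)$ span their ambient space. Let $\tau=\sum_ia_i\chi(u_i)$, with positive weights summing to one. Then there is a compactly supported law $\pi_1\le c_0\pi$ under which $f(U)$ is nonconstant and $E\{\chi(U)\mid Y\}=\tau$.*

*Proof.* The inverse function theorem gives $C^1$ diffeomorphisms $v_i(y,z)$ from a neighborhood of $(y_0,0)\in\mathbb R^q\times\mathbb R^{d-q}$ into $O$, with $v_i(y_0,0)=u_i$ and $f\{v_i(y,z)\}=y$. By the spanning assumption, the equation
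$$\sum_ia_i(y,z)\chi\{v_i(y,z)\}=\tau$$
has a continuous solution near $(y_0,0)$ with $a_i(y_0,0)=a_i$. It is positive on a small closed box, and its entries sum to one.

Draw $(y,z)$ uniformly from this box, and set $U=v_i(y,z)$ with probability $a_i(y,z)$. The resulting law has a bounded density and compact support in $O$. Under it, $f(U)=y$ is nonconstant and $E\{\chi(U)\mid f(U)\}=\tau$. Adding independent noise preserves this conditional mean. $\square$

*Part 2.* Take $k=2$, and translate so that $0\in O$. Write $u=(u',u'')\in\mathbb R^{d-q}\times\mathbb R^q$. Split the curve $\gamma_*(t)=(t,t^3,\ldots,t^{3^{d-1}})$ into the corresponding blocks $\gamma_{*1}$ and $\gamma_{*2}$.

If $\partial f/\partial u''$ is invertible at $0$, there is a unique smooth local curve $\gamma=(\gamma_{*1},\gamma_2)$ through $0$ on which $f=f(0)$. Put $s_0=2\cdot3^{d-1}$. By implicit differentiation, the Taylor coefficients of $\gamma$ through order $s_0$ are rational functions of those of $f$ through order $s_0$.

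For $|\alpha|\le2$, the integers $n_\alpha=\sum_i\alpha_i3^{i-1}$ are distinct and at most $s_0$. Form the square matrix whose $(\alpha,\alpha')$ entry is the coefficient of $t^{n_{\alpha'}}$ in $\gamma(t)^\alpha$. For the link $f(u)=u''-\gamma_{*2}(u_1)$, we have $\gamma=\gamma_*$ and this matrix is the identity. Its determinant is thus a nonzero rational function of the Taylor coefficients of $f$.

The Taylor coefficients of $f_0+g$ through order $s_0$ are a translate of the coefficients of $g$. So for almost every $g$, the curve exists and the determinant is nonzero. No nonzero polynomial of degree at most two then vanishes along $\gamma$ near $0$. We can therefore choose points on $\gamma$ satisfying Lemma 4, with equal weights. By (S9), $\Delta_2>0$.

*Part 3.* Choose $k\ge2$ with $(k+1)/2>s$. Take the product Gauss–Hermite rule with $k+1$ nodes per coordinate, translated and shrunk so that its nodes $u_i$ lie in $O$. Its positive weights reproduce the vector $\tau$ of moments, up to order $k$, of a nondegenerate normal law. The $\chi(u_i)$ span, because no nonzero polynomial of degree at most $k$ vanishes on this grid.

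Choose a smooth link that equals the first $q$ coordinates of $u-u_i$ near each $u_i$. Every sufficiently $C^1$-close link has a zero with derivative of rank $q$ near each $u_i$. These zeros still have the spanning property, and they reproduce $\tau$ with nearby positive weights. Apply Lemma 4 and (S9).

For the resulting $Z$, the vector $W$ of Section S2 is bounded on $\{D=1\}$ and standard normal on $\{D=0\}$. Given $(Y,Z)$, it has standard normal moments up to order $k$. The proof of Theorem 2, with Lemma 3 at order $k$, gives $\liminf\mathcal R_{p,n}(\mathcal A)\ge V(Z)>0$. $\square$

### S5. Proof of Theorem 4

*Part 1.* Take any sequence of designs satisfying C($\kappa$), and let $P_n$ refer to the second sample. The standard sub-Gaussian bound gives $\|(P_n-P)XX^T\|=O_P\{(p/n)^{1/2}\}$ in operator norm (Vershynin 2018, Chapter 4).

Define $K^0$ and $\Gamma_t^0$ with $\mu(u_i)$ in place of $\hat\mu_k(x_i)$. By Theorem 1,
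$$\|K-K^0\|_F/n\le2\{P_n\|\hat\mu_k(X)-\mu(U)\|^2\}^{1/2}=o_P(1).$$
The resolvent identity then gives $\|\Gamma_t-\Gamma_t^0\|=o_P(1)$ for fixed $t$.

Let $\mathcal G$ be the reproducing kernel Hilbert space of $\exp(-\|a-a'\|^2/2)$, and let $\Xi\in\mathcal G$ represent evaluation at $\mu(U)$. The ridge regression identity is
$$v^T\Gamma_t^0v=\min_{g\in\mathcal G}\big[P_n(v^TX-\langle g,\Xi\rangle)^2+\|g\|_{\mathcal G}^2/t\big].$$
For unit $v$, the minimizer has $\|g\|_{\mathcal G}^2\le t\|P_nXX^T\|$. The operators $(P_n-P)(X\otimes\Xi)$ and $(P_n-P)(\Xi\otimes\Xi)$ have mean squared Hilbert–Schmidt norms $O(p/n)$ and $O(1/n)$. So for fixed $t$, we may replace $P_n$ by $P$ with error $o_P(1)$, uniformly over unit $v$.

It follows that $v^T\Gamma_tv\ge\kappa-o_P(1)$ for all unit $v\perp\mathrm{Span}(\beta)$. By the Courant–Fischer theorem, $\hat t\to\infty$ in probability. Since $\Gamma_t$ decreases in $t$, for each fixed $t$ we have, with probability tending to one,
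$$\frac\kappa2\|(I-\Pi_{\hat\beta})\beta\|_F^2\le\mathrm{tr}(\beta^T\Gamma_{\hat t}\beta)\le\sum_{a=1}^d\inf_g\big[E(U_a-\langle g,\Xi\rangle)^2+\|g\|_{\mathcal G}^2/t\big]+o_P(1).$$

The sum tends to zero as $t\to\infty$, because $U$ is a function of $\mu(U)$ and $\mathcal G$ is dense in $L^2$ of the law of $\mu(U)$. To check density, suppose that $F$ is orthogonal to $\mathcal G$. Then
$$E\{F(\mu)e^{-\|\mu\|^2/2}e^{\langle a,\mu\rangle}\}=0\quad\text{for every }a .$$
As $\mu$ is bounded, uniqueness of Laplace transforms on finite-dimensional projections gives $F=0$. The lower bound on the singular values of $\beta$ completes the proof.

*Part 2.* Use the $Z$ constructed through (S9) in Section S4. Let $c_1$ and $\Sigma_1\succ0$ be the mean and covariance of $\pi_1$. With $N=p-d$ and $G$ as in Section S2, put
$$X=\begin{pmatrix}Dc_1+(1-D)U\\ DG\end{pmatrix},\qquad\beta=\begin{pmatrix}I_d\\ \Theta\Sigma_1^{1/2}\end{pmatrix}.$$
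Then $\beta^TX=U$ and $\beta^T\beta=I+\Sigma_1$. The vector $X$ is sub-Gaussian uniformly in $p$ and $\Theta$.

Let $v=(a,b)\perp\mathrm{Span}(\beta)$. Then $v-\beta a=(0,b')$ with $|b'|\ge|v|$. Since $P(D=1\mid U)\le1/2$, the conditional Cauchy–Schwarz inequality gives
$$E\,\mathrm{Var}(v^TX\mid U)=E\,\mathrm{Var}(D\,b'^TG\mid U)\ge\tfrac12E\{D(b'^TG)^2\}=\tfrac12\alpha_0|b'|^2 .$$
So C($\kappa$) holds for a fixed $\kappa>0$.

Again $(X,Y)$ is a function of $(G,T)$ that does not involve $\Theta$. The risk argument of Section S2 applies unchanged and rules out consistent estimation of $\mu(U)$.

The same argument shows that an output orthonormal basis $\tilde\beta\in\mathbb R^{p\times d}$ agrees, with probability $1-o(1)$, with one that is independent of $\Theta$. For such a basis, with lower block $\tilde\beta_2$, we have $E\|\tilde\beta_2^T\Theta\|_F^2\le d^2/N$. Hence $|\tilde\beta^T\beta a|\le1+o_P(1)$ for a fixed unit vector $a$, whereas $|\beta a|^2=1+a^T\Sigma_1a>1$. The two subspaces remain a positive distance apart. $\square$
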